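# The Limits of Routing in Asynchronous Federated Learning: Sharp Bounds on Update Frequency at a Given Staleness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning with $m$ tasks in circulation, a gradient is on average $m-1$ updates old when it is applied, however the tasks are routed. Routing can still change the throughput of updates. Alahyane, Comte, Jonckheere and Moulines analyzed and optimized this system when clients are drawn independently. We determine how much more can be obtained from any *oblivious* routing, that is, any order of clients chosen without looking at the computation times. For all client speeds and participation frequencies, the best oblivious throughput is given by one scalar equation, up to a uniform relative error $O(m^{-1/5})$. With exponential computation times, and up to the same error, it is at most $1.2984\ldots$ times the throughput of independent routing and at least $1-1/e$ times that of any adaptive routing. Both constants are sharp. The extremal example is round robin on $n$ identical clients, which we solve exactly: it has a product-form stationary distribution and throughput $m(1-(1-1/m)^n)$. We then derive matching bounds on the wall-clock time needed to reach a high accuracy.

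## 1 INTRODUCTION

In asynchronous federated learning (FL), a central server (CS) keeps $m$ gradient computations, called tasks, outstanding at $n$ clients. Whenever a gradient comes back, the CS updates the model and issues a new task. Returning this task to the client that has just finished would favor the data of fast clients. `AsyncSGD` [13] and `Generalized AsyncSGD` [14] therefore draw its recipient independently from a fixed distribution $p$. The cost is that some tasks wait in queues while some clients are idle.

Alahyane, Comte, Jonckheere and Moulines [1] quantified this cost with a closed Jackson network. They showed that the mean relative delays, which measure staleness, sum to $m-1$. They also expressed the throughput in closed form, and tuned $p$ to balance staleness against throughput.

The first of these facts holds for every routing, but the second relies on independence. Cyclic and shuffled orders, for instance, also guarantee prescribed participation frequencies whatever the client speeds. We therefore ask: *with the same mean staleness and the same participation frequencies, how many more updates per unit of time can another routing deliver?*

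### 1.1 Related work

The sequel [2] to [1] adds communication delays and optimizes $p$ and $m$ jointly, still within a product-form network with random routing. Shuffled asynchronous SGD [12] and cyclic participation [6] are known to reduce the effect of data heterogeneity on the number of rounds. Those analyses do not determine the throughput of the queues. Optimal time complexities for other asynchronous methods [15, 19] are stated up to constant factors, whereas our question is about these factors.

Oblivious routing is a classical subject for *open* systems, where arrival times are exogenous. Round robin is optimal for identical queues [8]. Hajek [9] used convexity to prove that deterministic interarrival times minimize waiting, and billiard sequences approximate such arrivals for unequal frequencies [10]. Anselmi and Gaujal [3] bounded the loss incurred by independent routing. The closest result to our main theorem is that of Anselmi, Gaujal and Nesti [4]. They show that, when finitely many types of queues are replicated many times, suitable periodic policies are asymptotically optimal and produce D/GI/1 queues.

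These results do not carry over to FL, where the network is closed. Each dispatch is triggered by a completion, so arrival times depend on service times even when the order of clients is fixed. The open-system bound is in fact false in the closed network (Section 3.2). Approximating a closed network by an open one with the same mean population is an idea studied by Whitt [21]. We prove that such an approximation bounds *every* oblivious routing, without grouping clients into types or restricting their speed ratios.

### 1.2 Contributions

**Determine the best oblivious throughput.** Theorem 3.1 gives a lower bound on the time per update for all oblivious routings, together with a matching construction. It covers every computation-time distribution with finite moments, including the three used in the experiments of [1].

**Solve round robin exactly.** Theorem 3.2 gives the stationary distribution and the throughput of round robin on identical exponential clients, for all $n$ and $m$. We know of no earlier solution of this model.

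**Bound the possible improvement.** Corollary 3.3 gives sharp constants comparing independent, oblivious and adaptive routing. At large concurrency, oblivious routing can improve the throughput of [1] by about 29.8%, and no more.

**Account for training time.** Theorem 4.1 and Corollary 4.2 turn these results into bounds on the leading constant of the wall-clock complexity.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the $\ell_1$-norm, $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$-th unit vector, and $\mathbf 1[\cdot]$ for an indicator. The set of probability vectors on $[n]$ with positive entries is $\mathcal P_n$. Constants denoted by $C$ or $C_q$ may change from line to line.

## 2 MODEL AND PRIOR RESULTS

### 2.1 Asynchronous federated learning

The objective is $f=\frac1n\sum_i f_i$, with $n\ge2$. We use the assumptions of [1]:

- $f(w_0)-\inf f\le\Delta$, and each $\nabla f_i$ is $L$-Lipschitz;
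- $\|\nabla f_i-\nabla f\|\le M$ everywhere;
- each call to $g_i(w)$ uses fresh randomness and returns an unbiased estimate of $\nabla f_i(w)$ with variance at most $\sigma^2$.

Tasks are numbered in order of dispatch. Task $k$ is sent to client $A_k$ at time $\theta_k$ and carries a model $y_k$. The first $m$ tasks are sent at time $0$ and carry $w_0$. If the $t$-th task to be completed is task $k$, the CS sets
$$w_t=w_{t-1}-\frac{\eta}{np_{A_k}}\,g_{A_k}(y_k)$$
and immediately sends task $m+t$, which carries $w_t$. Simultaneous completions are handled in order of task number.

Clients serve their tasks in first-in-first-out (FIFO) order. The $j$-th task of client $i$ needs time $S_{i,j}/\mu_i$. The $S_{i,j}$ are independent copies of a positive variable $S$ with mean $1$ and finite moments of all orders. The analysis of [1] is the case where $S$ is exponential.

A *routing* is a random sequence $(A_k)_{k\ge1}$. It may depend on the computation times, but not on the losses or the gradient noise. Let $N_i(k)$ count the tasks sent to client $i$ among the first $k$. The routing *has frequencies* $p\in\mathcal P_n$ if
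$$\sup_{j\ge0}\ \mathbb E\,|N_i(j+k)-N_i(j)-p_ik|=o(k),\qquad i\in[n].\tag{1}$$
Our throughput results use only the case $j=0$ of this condition.

A routing is *oblivious* if it is independent of $(S_{i,j})$. It may still be designed with full knowledge of $\mu$, $m$ and the law of $S$. Two examples play a special role.

- **Independent routing**, used in [1]: the $A_k$ are independent with law $p$.
- **Evenly spaced routing**, a billiard sequence [10] with random phases: draw independent uniform variables $U_i$ on $(0,1)$, give client $i$ the marks $(j-U_i)/p_i$ for $j\ge1$, and let $A_k$ be the owner of the $k$-th smallest mark.

Client $i$ has $\lfloor p_ia+U_i\rfloor$ marks in $[0,a]$. Hence the $k$-th mark is within $n$ of $k$, and evenly spaced routing satisfies
$$|N_i(k)-p_ik|\le n+1.\tag{2}$$
For uniform $p$, it is round robin in a random order.

### 2.2 Queueing dynamics

The relative delay of a task is the number of updates made while it is outstanding. Each update adds one to the relative delay of exactly $m-1$ tasks. The mean staleness is thus $m-1$ under every routing (see [1, 13]).

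We measure update frequency by the upper and lower throughputs
$$\overline\lambda=\limsup_{K\to\infty}\frac K{\mathbb E\theta_K},\qquad \underline\lambda=\liminf_{K\to\infty}\frac K{\mathbb E\theta_K}.$$
Let $\rho_i=p_i/\mu_i$ and
$$\lambda^{\max}=\min\Big\{\frac m{|\rho|},\ \frac1{\max_i\rho_i}\Big\}.$$
For exponential $S$, the throughput of independent routing is, by [1, Proposition 4.1],
$$\lambda_m^{\rm ind}=\frac{Z_{m-1}}{Z_m},\qquad Z_m=\sum_{x\in\mathbb N^n,\,|x|=m}\ \prod_i\rho_i^{x_i}.$$
The next proposition collects standard bounds [21, 22].

**Proposition 2.1.**

(a) *Every routing with frequencies $p$ has $\overline\lambda\le\lambda^{\max}$.*

(b) *Let $S$ be exponential, and let $x_i$ be the stationary mean number of tasks at client $i$ under independent routing. Then*
$$\lambda_m^{\rm ind}\rho_i\ge \frac{x_i}{1+x_i}\qquad\text{and}\qquad\lambda^{\max}\le\Big(2-\frac1m\Big)\lambda_m^{\rm ind}.$$

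(c) *If moreover all $\mu_i=1$, then $\lambda_m^{\rm ind}\le nm/(n+m-1)$, with equality for uniform $p$.*

*Proof.* See Section A of the supplementary material. ∎

## 3 BOUND THE UPDATE FREQUENCY

### 3.1 Bound, construction, and exact example

Let $S_0,S_1,\dots$ be independent copies of $S$. For $0<u<1$, set
$$W(u)=\sup_{j\ge0}\Big(S_0+\dots+S_j-\frac ju\Big),\qquad \phi(u)=u\,\mathbb EW(u).$$
These are the stationary sojourn time and the mean population of a queue that receives one task every $1/u$ time units. Define
$$\Lambda=\sup\Big\{\lambda>0:\ \lambda\max_i\rho_i<1,\ \ \sum_{i=1}^n\phi(\lambda\rho_i)\le m\Big\}.\tag{3}$$

**Theorem 3.1.** *There is a constant $C$, depending only on the law of $S$, such that the following holds for all $n$, $m$, $\mu$ and $p$. Every oblivious routing with frequencies $p$ satisfies*
$$\overline\lambda\le(1+Cm^{-1/5})\,\Lambda,\tag{4}$$
*and evenly spaced routing satisfies*
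$$\underline\lambda\ge(1-Cm^{-1/5})\,\Lambda.\tag{5}$$

*Proof.* The proof is in Section B. We describe the idea behind (4).

The total sojourn time is a convex function of the dispatch times, so it lies above its tangent at a schedule that is periodic for every client. The coefficient of each round's duration in this tangent is a sum of independent contributions from the clients, and is therefore concentrated. Feedback could defeat the bound only by making the system linger in the rare rounds where this coefficient is large. But a round cannot outlast the task whose dispatch started it. This controls the rare rounds at a cost polynomial in $m$, regardless of the speeds. ∎

When $S$ is exponential, $W(u)$ is exponential with rate $1-r$, where $r\in(0,1)$ solves $r=e^{-(1-r)/u}$ [5, Section X.5]. Putting $x=\phi(u)=u/(1-r)$ gives $r=e^{-1/x}$. Thus $\phi$ is the inverse of the increasing bijection
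$$\psi:(0,\infty)\to(0,1),\qquad \psi(x)=x\,(1-e^{-1/x}),$$
and $\Lambda$ is the solution of $\sum_i\phi(\Lambda\rho_i)=m$.

For identical clients, the construction can be analyzed exactly. List the clients in reverse cyclic order, starting with the recipient of the latest task. Let $x_k$ be the number of tasks at the $k$-th client in this list. The state space is $\{x\in\mathbb N^n:|x|=m,\ x_1\ge1\}$. Let
$$b_k(x)=\sum_{j\le k}\mathbf 1[x_j>0]$$
be the number of busy clients among the first $k$.

**Theorem 3.2.** *Let $S$ be exponential and all $\mu_i=1$. Under round robin, the state is a continuous-time Markov chain whose unique stationary distribution is*
$$\pi(x)=\prod_{k=1}^{n-1}\frac{b_k(x)}m.\tag{6}$$
*The number of busy clients is distributed as the number of occupied boxes when $n$ balls are thrown independently and uniformly into $m$ boxes. In particular, the throughput is*
$$\lambda^{\rm rr}=m\Big(1-\big(1-\tfrac1m\big)^n\Big).\tag{7}$$

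*Proof.* See Section C. ∎

Products of a similar shape appear in random juggling [20], under different dynamics.

We can now compare all oblivious routings with the routing of [1]. Let
$$\gamma=\max_{x>0}\,(1+x)(1-e^{-1/x})=1.2984\ldots,$$
where the maximum is attained at $x\approx0.558$.

**Corollary 3.3.** *Let $S$ be exponential. There is a universal constant $C$ such that, for all $n$, $m$, $\mu$, $p$ and for routings with frequencies $p$:*

1. *every oblivious routing has $\overline\lambda\le(\gamma+Cm^{-1/5})\,\lambda_m^{\rm ind}$;*
2. *every oblivious routing has $\overline\lambda\le(1+Cm^{-1/5})\,\lambda_{2m}^{\rm ind}$;*
3. *evenly spaced routing achieves at least $1-1/e-Cm^{-1/5}$ times the throughput of any routing, oblivious or not.*

*The constant $\gamma$ in item 1 and the factor $2$ in item 2 cannot be decreased. The constant $1-1/e$ cannot be increased, even by choosing another oblivious routing.*

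*Proof.* Take any positive vector $x$ with $|x|=m$. Since $\sum_i\phi(\Lambda\rho_i)=m$, some $i$ satisfies $\Lambda\rho_i\le\psi(x_i)$.

For item 1, take $x$ from Proposition 2.1(b). Then
$$\Lambda\rho_i\le\psi(x_i)\le\gamma\frac{x_i}{1+x_i}\le\gamma\lambda_m^{\rm ind}\rho_i,$$
and (4) concludes.

For item 2, let $2x$ be the vector of mean populations with $2m$ tasks. Argue in the same way using $\psi(x_i)\le2x_i/(1+2x_i)$, which is the inequality $\tanh a\le a$ at $a=1/(2x_i)$.

For item 3, note that $\phi(au)\le a\phi(u)$ for $a\le1$ and that $\phi(1-1/e)=1$. Hence
$$\sum_i\phi\big((1-1/e)\lambda^{\max}\rho_i\big)\le\lambda^{\max}|\rho|\le m.$$
So $\Lambda\ge(1-1/e)\lambda^{\max}$, and we apply (5) and Proposition 2.1(a).

For sharpness, take unit speeds and uniform $p$, and let $n\to\infty$ with $m/n\to x$. By (7), $\lambda^{\rm rr}/n\to\psi(x)$, while $\lambda^{\rm ind}_{\lceil cm\rceil}/n\to cx/(1+cx)$. Taking $c=1$ gives the constant $\gamma$. For $c<2$ and large $x$, we have $\psi(x)=1-\frac1{2x}+O(x^{-2})>\frac{cx}{1+cx}$.

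Finally, let $m=n$, so that $\Lambda=(1-1/e)n$. The routing that starts with one task per client and returns each new task to the client that has just finished has uniform frequencies and throughput $n$. By (4), no oblivious routing exceeds $(1-1/e+o(1))n$. ∎

### 3.2 Discussion

**The trade-off curve.** Items 1 and 2 bound how far the staleness–throughput curve of [1] can be moved along each axis. At large concurrency, oblivious routing can add at most about 29.8% throughput at equal staleness. Independent routing recovers asymptotically all of this gain by doubling the staleness. Routing that uses the queue lengths gains at most a factor $2-1/m$, by Proposition 2.1.

**Why an error term is necessary.** For unit speeds and uniform $p$, we have $\Lambda=m(1-e^{-n/m})$, which is strictly smaller than (7). At equal throughput, closed round robin therefore has shorter queues than perfectly periodic arrivals. This is impossible with exogenous arrivals [9]. Theorem 3.1 shows that the advantage vanishes as $m$ grows, even when every client works on its own time scale.

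**Postponing dispatches does not help.** For $k>m$, the time $\theta_k$ is the $(k-m)$-th smallest completion time among the first $k-1$ tasks. Completion times are nondecreasing in dispatch times. By induction, (4) also covers a CS that follows an oblivious order, keeps at most $m$ tasks outstanding, and chooses adaptively when to send them.

**The measure of staleness.** We hold the mean staleness over all tasks fixed. The bound $G$ of [1] weights the relative delay of client $i$ by $p_i^{-2}$. The two measures are proportional when $p$ is uniform. For other $p$, we make no claim about the weighted one.

### 3.3 Numerical values

The table evaluates the closed forms for exponential clients of unit speed and uniform $p$. The first two rows use the system sizes of the experiments in [1]. In all three cases, round robin is within about 1% of $\Lambda$.

| $n$ | $m$ | $\lambda_m^{\rm ind}$ | $\lambda^{\rm rr}$ | $\Lambda$ | Gain of round robin |
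|---|---|---|---|---|---|
| 20 | 100 | 16.81 | 18.21 | 18.13 | 8.3% |
| 30 | 30 | 15.25 | 19.15 | 18.96 | 25.5% |
| 50 | 28 | 18.18 | 23.46 | 23.31 | 29.0% |

## 4 BOUND THE WALL-CLOCK TIME

### 4.1 Rounds and time to accuracy

A change of routing also affects the number of updates required. For a given routing, let $T_\epsilon$ be the least $T$ for which some constant step size guarantees
$$\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(w_t)\|^2\le\epsilon\tag{8}$$
on all problems satisfying the assumptions of Section 2.1. Let $s(p)=n^{-2}\sum_i1/p_i$.

**Theorem 4.1.** *Fix $n,m,\mu,p$, as well as $\Delta,L,\sigma>0$ and $M\ge0$. As $\epsilon\to0$, every routing with frequencies $p$ satisfies*
$$T_\epsilon\ge(1-o(1))\,\frac{2L\Delta\, s(p)\,\sigma^2}{\epsilon^2}.$$
*Evenly spaced routing attains this bound. Independent routing has $T_\epsilon\sim2L\Delta\, s(p)(\sigma^2+M^2)/\epsilon^2$.*

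*Proof.* See Section D. ∎

The *time constant* of a routing is
$$\Theta=\liminf_{\epsilon\to0}\frac{\epsilon^2\,\mathbb E\theta_{m+T_\epsilon}}{2L\Delta}.$$
Let $\Theta^{\rm ind}$, $\Theta^{\rm obl}$ and $\Theta^{\rm all}$ be its infima over independent, oblivious and arbitrary routings. In each case the infimum also ranges over $p\in\mathcal P_n$.

**Corollary 4.2.** *Let $S$ be exponential. As $m\to\infty$, uniformly in all other parameters,*
$$\Theta^{\rm obl}=\big(1+O(m^{-1/5})\big)\,\frac{\sigma^2}{n^2}\ \min_{x>0,\ |x|=m}\ \sum_{i=1}^n\frac1{\mu_i\,x_i(1-e^{-1/x_i})}.\tag{9}$$
*Moreover, for every $m$,*
$$\frac{\Theta^{\rm ind}}{\Theta^{\rm obl}}\le\Big(1+\frac{M^2}{\sigma^2}\Big)(\gamma+Cm^{-1/5}),\qquad \frac{\Theta^{\rm ind}}{\Theta^{\rm all}}\le\Big(1+\frac{M^2}{\sigma^2}\Big)\Big(2-\frac1m\Big).\tag{10}$$
*The constant $\gamma$ is sharp for every value of $M/\sigma$.*

*Proof.* By Theorem 4.1, every routing has $\Theta\ge\sigma^2s(p)/\overline\lambda$, and evenly spaced routing has $\Theta\le\sigma^2s(p)/\underline\lambda$. Independent routing has $\Theta=(\sigma^2+M^2)s(p)/\lambda_m^{\rm ind}$. Now (10) follows from Corollary 3.3 and Proposition 2.1.

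The map $p\mapsto x$ given by $x_i=\phi(\Lambda\rho_i)$ is a bijection onto $\{x>0:|x|=m\}$, with inverse $p_i\propto\mu_i\psi(x_i)$. Under this map,
$$\frac{s(p)}\Lambda=\frac1{n^2}\sum_i\frac1{\mu_i\psi(x_i)}.$$
Theorem 3.1 then gives (9).

For sharpness, take unit speeds. Uniform $p$ minimizes $s(p)$ and maximizes $\lambda_m^{\rm ind}$, so $\Theta^{\rm ind}=(\sigma^2+M^2)(n+m-1)/(nm)$. On the other hand, $\Theta^{\rm obl}\le\sigma^2/\lambda^{\rm rr}$. Let $n\to\infty$ with $m/n$ tending to the maximizer that defines $\gamma$. ∎

### 4.2 Discussion

The gain in (10) has two sources. The factor $1+M^2/\sigma^2$ comes from removing the noise of client sampling, an effect known for shuffled and cyclic orders [6, 12]. The other factor comes from the queues, and it remains when the data are homogeneous.

Since $\psi$ is concave, (9) is a separable convex program, whereas the routing problem of [1] is not convex. Its solution gives near-optimal frequencies $p_i\propto\mu_i\psi(x_i)$. Note that $\epsilon\to0$ is taken at fixed $m$. The corollary compares routings under a given concurrency budget and does not select that budget.

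## 5 CONCLUSION

We have determined, uniformly in the client speeds, the best update frequency that oblivious routing can achieve at a given mean staleness. In the model of [1], it is asymptotically at most $1.2984\ldots$ times that of independent routing, and round robin attains this ratio.

The optimality statements are asymptotic in $m$, and we have not tried to optimize the exponent $1/5$ or the constant $C$. Two finite-size questions remain open. Is (7) exactly the best oblivious throughput on identical clients for all $n$ and $m$? Does evenly spaced routing always achieve at least $\Lambda$?

---

# Supplementary Materials

Let $c_k$ be the completion time of task $k$, and let $\tau_k=\theta_{k+1}-\theta_k$. We use two consequences of FIFO service and of the fixed concurrency.

**(F1)** By time $\theta_K$, client $i$ has completed its first $N_i(K)-m$ tasks. The sojourn times of all tasks completed by then sum to at most $m\theta_K$.

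**(F2)** We have $\theta_{k+1}\le c_k$. Moreover, $c_k-\theta_k$ is at most the total computation time of task $k$ and of its $m-1$ predecessors at the same client.

## A Proof of Proposition 2.1

(a) By (F1), $\theta_K\ge\mu_i^{-1}\sum_{j\le N_i(K)-m}S_{i,j}$ for each $i$, and $m\theta_K$ is at least the sum of these quantities over $i$. After division by $K$, the $i$-th quantity converges to $\rho_i$ in probability. Fatou's lemma concludes.

(b) With $m$ tasks, the mean population of client $i$ is $x_i(m)=\sum_{k=1}^m\rho_i^kZ_{m-k}/Z_m$ [1, Theorem 3.1]. Therefore
$$x_i(m)=\lambda_m^{\rm ind}\rho_i\,(1+x_i(m-1)).$$
The first inequality follows because $x_i(m)$ is nondecreasing in $m$ [18, Lemma 2]. Summing over $i$ gives
$$\frac m{\lambda_m^{\rm ind}}=|\rho|+\sum_i\rho_i\,x_i(m-1).\tag{11}$$
The right side is at most $|\rho|+(m-1)\max_i\rho_i\le(2m-1)/\lambda^{\max}$.

(c) Here $|\rho|=1$, and the $x_i(m-1)$ are ordered in the same way as the $\rho_i$. By Chebyshev's sum inequality, the right side of (11) is at least $1+(m-1)/n$, with equality for uniform $p$. ∎

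## B Proof of Theorem 3.1

In this section, constants depend only on the law of $S$ and, where indicated, on $q$. We use Rosenthal's inequality [17]: for independent centered variables $X_l$ and $q\ge2$,
$$\mathbb E\Big|\sum_lX_l\Big|^q\le C_q\Big[\Big(\sum_l\mathbb EX_l^2\Big)^{q/2}+\sum_l\mathbb E|X_l|^q\Big].$$

### B.1 Preliminary estimates

Define $W_h(u)$ as $W(u)$ with the supremum restricted to $j\le h$.

**Lemma B.1.** *For $0<\delta<1$, $0<u\le1-\delta$, $q\ge2$ and every integer $h\ge1$,*
$$\mathbb EW(u)^q\le C_q\delta^{-q},\qquad \mathbb EW(u)-\mathbb EW_h(u)\le C\delta^{-19}h^{-8}.$$

*Proof.* Let $R_j=\sum_{l=1}^j(S_l-1)$. Rosenthal's inequality and Doob's maximal inequality [11] give $\mathbb E\max_{j\le a}|R_j|^q\le C_qa^{q/2}$. Since $1/u\ge1+\delta$, we have $W(u)\le S_0+V$, where $V=\sup_{j\ge0}(R_j-\delta j)$.

If $V>x>0$, some $j$ has $R_j>x+\delta j$. Let $r\ge0$ be the least integer with $j\le2^rx/\delta$. Then $R_j>2^{r-1}x$. Hence
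$$\mathbb P(V>x)\le\sum_{r\ge0}C_q\frac{(2^rx/\delta)^{q/2}}{(2^{r-1}x)^q}\le C_q(\delta x)^{-q/2}.$$
As $q$ is arbitrary, every moment of $\delta V$ is bounded. This proves the first claim.

For the second, $W_h(u)\ge S_0$ gives
$$W(u)-W_h(u)\le\sum_{j>h}(R_j-\delta j)^+\le\sum_{j>h}\frac{|R_j|^{20}}{(\delta j)^{19}}.$$
The expectation of the right side is at most $C\delta^{-19}\sum_{j>h}j^{-9}$. ∎

The function $\mathbb EW(u)$ is thus finite. It is also at least $1$, nondecreasing in $u$, and convex in $1/u$. It follows that $\phi$ is continuous on $(0,1)$ and that
$$\phi(u)\ge u,\qquad \phi(au)\le a\phi(u)\quad(0<a\le1).\tag{12}$$

Fix $u_0\in(0,1)$ with $\phi(u_0)\le1$. By (12), $\Lambda\ge u_0\lambda^{\max}$. In view of Proposition 2.1(a), both claims of the theorem hold for bounded $m$ once $C$ is large enough. We may therefore assume that $m$ exceeds any given constant. Set
$$\delta=m^{-1/5},\qquad h=\lceil m^{1/2}\rceil,$$
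so that $\delta^{-19}h^{-8}\le\delta$.

### B.2 Proof of Equation (4)

If $\Lambda\max_i\rho_i>1-\delta$, Proposition 2.1(a) gives $\overline\lambda\le\Lambda/(1-\delta)$ and we are done. Otherwise, put $u_i=\Lambda\rho_i\le1-\delta$. By continuity of $\phi$ and (12),
$$\sum_i\phi(u_i)=m,\qquad\sum_iu_i\le m.\tag{13}$$

**Step 1: a pathwise inequality.** Extend the independent family $(S_{i,j})$ to $j\in\mathbb Z$. Let $J_{i,j}$ be the smallest maximizer of
$$J\mapsto\sum_{l=0}^JS_{i,j-l}-\frac J{u_i}\qquad\text{on }\{0,\dots,h\},$$
and let $B_{i,j}=\sum_{l=0}^{J_{i,j}}S_{i,j-l}$. These variables depend only on the computation times of client $i$, and their laws do not depend on $j$. Write $z_i=\mathbb EJ_{i,j}$ and $z=\sum_iz_i$. Then
$$\mathbb EB_{i,j}=\mathbb EW_h(u_i)+z_i/u_i.\tag{14}$$

Let $\theta_{i,j}$ be the dispatch time of the $j$-th task of client $i$. For $j>h$, FIFO service implies that this task finishes no earlier than $\theta_{i,j-J_{i,j}}+B_{i,j}/\mu_i$. Its sojourn time is therefore at least
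$$\frac{B_{i,j}}{\mu_i}-(\theta_{i,j}-\theta_{i,j-J_{i,j}})=\frac{B_{i,j}}{\mu_i}-\sum_k\tau_k\,\mathbf 1[\,j-J_{i,j}\le N_i(k)<j\,].$$
Sum over $i$ and over $h<j\le N_i(K)-m$. Only indices $k<K$ occur, and (F1) gives
$$\sum_i\frac1{\mu_i}\sum_{j=h+1}^{N_i(K)-m}B_{i,j}\ \le\ \sum_{k<K}\tau_k\,(m+Y_k),\tag{15}$$
where
$$Y_k=\sum_{i=1}^n\sum_{d=1}^h\mathbf 1[J_{i,N_i(k)+d}\ge d].$$

**Step 2: concentration.** Condition on the entire routing $A=(A_k)$. Because it is oblivious, $Y_k$ is then a sum of $n$ independent variables with values in $[0,h]$ and means $z_i$. Using $e^\delta-1\le\delta(1+\delta)$, we get
$$\mathbb E[e^{\delta Y_k/h}\mid A]\le e^{\delta(1+\delta)z/h}.$$
Let $V_k=(Y_k-(1+\delta)z-\delta m)^+$. Markov's inequality gives $\mathbb P(V_k>x\mid A)\le e^{-\delta(\delta m+x)/h}$ for $x\ge0$. Since $\delta^2m/h\ge m^{1/10}/2$,
$$\mathbb E[V_k^2\mid A]\le2(h/\delta)^2e^{-\delta^2m/h}\le Cm^{-4}.$$

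**Step 3: time spent in exceptional rounds.** By (F2), $\mathbb E[\tau_k^2\mid A]\le Cm^2/\mu_{A_k}^2$. Whatever the dependence between $\tau_k$ and $V_k$, the Cauchy–Schwarz inequality gives $\mathbb E[\tau_kV_k\mid A]\le C/(m\mu_{A_k})$. By (1) and (13),
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E[\tau_kV_k]\le\frac{C|\rho|}m\le\frac C\Lambda.\tag{16}$$

**Step 4: conclusion.** The right side of (15) is at most $(1+\delta)(m+z)\theta_K+\sum_{k<K}\tau_kV_k$. By obliviousness and (14), the expectation of the left side, divided by $K$, tends to
$$\sum_i\rho_i\Big(\mathbb EW_h(u_i)+\frac{z_i}{u_i}\Big)\ge\frac{(1-C\delta)m+z}\Lambda.$$
The inequality uses Lemma B.1 and (13). Together with (16), this yields
$$\frac{(1+\delta)(m+z)}{\overline\lambda}\ge\frac{(1-C\delta)m+z-C}\Lambda\ge\frac{(1-C\delta)(m+z)}\Lambda,$$
which proves (4). ∎

### B.3 Proof of Equation (5)

Now let $\lambda_0=(1-\delta)\Lambda$ and $u_i=\lambda_0\rho_i\le1-\delta$. By (3) and (12),
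$$\sum_iu_i\le\sum_i\phi(u_i)\le(1-\delta)m.\tag{17}$$

**Step 1: comparison with an open system.** Consider an open system with the same routing and computation times, in which task $k$ is released at time $a_k$, equal to the $k$-th mark divided by $\lambda_0$. Let $\tilde c_k$ be its completion time there. Let $E_k$ be the event that at least $m$ of the first $k$ tasks are unfinished in the open system at time $a_k$. Define
$$\Pi_k=\sum_{l<k}(\tilde c_l-a_l)\mathbf 1[E_l].$$
We claim that
$$\theta_k\le a_k+\Pi_k,\qquad c_k\le\tilde c_k+\Pi_k.\tag{18}$$

We argue by induction, starting from $\theta_1=0$. In both systems, a task starts at the later of its dispatch time and its predecessor's completion time. So the first inequality at $k$ and the second at earlier indices imply the second at $k$.

It remains to bound $\theta_{k+1}$, which is zero if $k<m$. For $k\ge m$ there are two cases.

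- If $E_k$ fails, at least $k+1-m$ tasks $l\le k$ have $\tilde c_l\le a_k$, and hence $c_l\le a_k+\Pi_k$. Thus $\theta_{k+1}\le a_k+\Pi_k$.
- If $E_k$ holds, (F2) gives $\theta_{k+1}\le c_k\le\tilde c_k+\Pi_k=a_k+\Pi_{k+1}$.

This proves (18).

**Step 2: the open system is rarely full.** In the open system, client $l$ receives a task every $1/(\mu_lu_l)$ time units. By Lindley's recursion, the sojourn time of its $j$-th task is independent of the phases and stochastically at most $W(u_l)/\mu_l$.

Fix the $j$-th task of client $i$. Condition on $U_i$, which determines its release time $a$. Let $Q_l$ be the population of client $l$ at time $a$, counting this task when $l=i$. The variables $Q_l$ are conditionally independent.

For $l\ne i$, the fractional part $\varphi_l$ of $\lambda_0p_la+U_l$ is uniform. The event $Q_l\ge d$ requires that the $d$-th latest task of client $l$ exist and have sojourn time greater than $(d-1+\varphi_l)/(\mu_lu_l)$. Hence
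$$\mathbb P(Q_l\ge d)\le\int_{d-1}^d\mathbb P(u_lW(u_l)>x)\,dx.$$
Summing over $d$ with weights $1$ and $qd^{q-1}$, and using Lemma B.1, gives
$$\mathbb EQ_l\le\phi(u_l),\qquad \mathbb EQ_l^q\le q\,\mathbb E\big[u_lW(u_l)(1+W(u_l))^{q-1}\big]\le C_qu_l\delta^{-q}.$$
The same reasoning with $\varphi_i=0$ shows that $Q_i$ is stochastically at most $1+W(u_i)$.

By (17), the event $\sum_lQ_l\ge m$ implies
$$Q_i+\sum_{l\ne i}(Q_l-\mathbb EQ_l)\ge\delta m.$$
By Rosenthal's inequality, the left side has $q$-th absolute moment at most $C_q(\sqrt m/\delta)^q$. The event therefore has probability at most $C_q(\delta^2\sqrt m)^{-q}=C_qm^{-q/10}$.

**Step 3: conclusion.** Take $q=28$. By Cauchy–Schwarz and Lemma B.1, the expected contribution of the chosen task to $\Pi$ is at most
$$\frac C{\mu_i\delta}\,m^{-7/5}=\frac{C\delta}{m\mu_i}.$$
Using (2), (17), (18) and $a_K\le(K+n)/\lambda_0$, we conclude that
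$$\frac1{\underline\lambda}\le\frac1{\lambda_0}+\frac{C\delta|\rho|}m\le\frac{1+C\delta}{(1-\delta)\Lambda}.$$
This proves (5). ∎

## C Proof of Theorem 3.2

In state $x$, each position $j$ with $x_j>0$ completes a task at rate $1$. Writing $z=x-e_j$, the next state is $(z_n+1,z_1,\dots,z_{n-1})$.

**Uniqueness.** The oldest outstanding task is always in service. If the oldest task finishes first $m$ times in a row, the outstanding tasks are the last $m$ dispatched. The resulting state does not depend on the initial one. Hence there is a single recurrent class and a unique stationary distribution.

**Balance equations.** Let $\omega(x)=\prod_{k=1}^{n-1}b_k(x)$, which vanishes when $x_1=0$. Fix a state $x$ and put $z=(x_2,\dots,x_n,x_1-1)$. The transitions into $x$ come from those vectors $z+e_j$ whose first coordinate is positive. Counting self-transitions on both sides, we must show that
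$$b_n(x)\,\omega(x)=\sum_{j=1}^n\omega(z+e_j).\tag{19}$$

Write $\beta_k=b_k(z)$, with $\beta_0=0$, and set
$$Q_j=\prod_{k=1}^{j-1}\beta_k\prod_{k=j}^{n-1}(1+\beta_k),\qquad j\in[n].$$
Since $b_1(x)=1$ and $b_{k+1}(x)=1+\beta_k$ for $k<n$, the left side of (19) equals $Q_1$. On the right side, $\omega(z+e_j)$ equals $Q_j$ if $z_j=0$, and equals $Q_n$ for each of the other $\beta_n$ indices.

Now $\mathbf 1[z_j=0]=1+\beta_{j-1}-\beta_j$, and $(1+\beta_j)Q_{j+1}=\beta_jQ_j$ for $j<n$. The sum over empty positions therefore telescopes:
$$\sum_{j:\,z_j=0}Q_j=\sum_{j=1}^n\big[(1+\beta_{j-1})Q_j-\beta_jQ_j\big]=Q_1-\beta_nQ_n.$$
This proves (19).

**Normalization and throughput.** Fix the set $I\ni1$ of busy positions, of size $b\le m$. It determines all the $b_k$, and it corresponds to $\binom{m-1}{b-1}$ states. Each of them has weight
$$\prod_{k=2}^nb_{k-1}=(b-1)!\prod_{k\notin I}b_{k-1}.$$
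Their total mass under (6) is therefore
$$\prod_{k\in I,\ k\ge2}\frac{m-b_{k-1}}m\ \prod_{k\notin I}\frac{b_{k-1}}m.$$
When $n$ balls are thrown one after another into $m$ boxes, this is the probability that the balls landing in an empty box are exactly those indexed by $I$. Thus (6) sums to one, and $b_n$ has the stated law. The throughput is the stationary completion rate $\mathbb E_\pi[b_n]$, which is (7). ∎

## D Proof of Theorem 4.1

Here constants may depend on all fixed parameters, but not on $\eta$, $T$ or the problem instance. Put
$$K=T+m,\qquad s=s(p),\qquad \beta_k=\frac1{np_{A_k}},\qquad d_k=\beta_k\,g_{A_k}(y_k).$$
By (1), the averages of $\beta_k$ and $\beta_k^2$ over a long window converge in probability to $1$ and $s$, uniformly in the position of the window. Let $\Sigma=\sigma^2+M^2$ for the claim about independent routing, and $\Sigma=\sigma^2$ otherwise.

Following [13, 16], introduce the virtual iterates $v_k=w_0-\eta\sum_{l<k}d_l$. Then
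$$y_k-v_k=\eta\sum_{l\in P_k}d_l,\tag{20}$$
where $P_k$ is the set of fewer than $m$ earlier tasks that are still outstanding when task $k$ is sent.

### D.1 Upper bounds

Consider independent or evenly spaced routing, and let $\eta\le1$. Define
$$\Gamma=\frac1K\sum_{k\le K}\mathbb E\|\nabla f(y_k)\|^2,$$
which is finite because gradients grow at most linearly. Let $\mathcal F_k$ be generated by all computation times and by $(A_l,d_l)_{l<k}$, together with the phases in the evenly spaced case. Both $y_k$ and $v_k$ are $\mathcal F_k$-measurable.

By FIFO, task $l$ belongs to at most $R_l$ of the sets $P_k$, where $R_l$ is the number of dispatches until client $A_l$ has received $m$ further tasks. Under evenly spaced routing, $R_l\le C$ by (2). Under independent routing, $\mathbb E[R_l\mid\mathcal F_{l+1}]=m/p_{A_l}\le C$. Hence (20) gives
$$\frac1K\sum_{k\le K}\mathbb E\|y_k-v_k\|^2\le\frac{C\eta^2}K\sum_{l\le K}\mathbb E\|d_l\|^2\le C\eta^2(1+\Gamma).\tag{21}$$

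We construct an adapted sequence with $\hat v_1=w_0$ and
$$\hat v_{k+1}=\hat v_k-\eta\,(\nabla f(y_k)+\nu_k+r_k),\qquad\mathbb E[\nu_k\mid\mathcal F_k]=0.\tag{22}$$

For independent routing, take $\hat v_k=v_k$, $\nu_k=d_k-\nabla f(y_k)$ and $r_k=0$. Then
$$\mathbb E[\|\nu_k\|^2\mid\mathcal F_k]\le s\big(\sigma^2+(M+\|\nabla f(y_k)\|)^2\big).$$

For evenly spaced routing, the numbers $\chi_{i,k}=(N_i(k)-p_ik)/(np_i)$ are bounded by (2). Take
$$\hat v_k=v_k+\eta\sum_i\chi_{i,k-1}\nabla f_i(v_k),\qquad \nu_k=d_k-\beta_k\nabla f_{A_k}(y_k).$$
Then $\mathbb E[\|\nu_k\|^2\mid\mathcal F_k]\le\beta_k^2\sigma^2$, and (22) holds with
$$r_k=\beta_k\big(\nabla f_{A_k}(y_k)-\nabla f_{A_k}(v_k)\big)+\nabla f(v_k)-\nabla f(y_k)-\sum_i\chi_{i,k}\big(\nabla f_i(v_{k+1})-\nabla f_i(v_k)\big).$$
Smoothness and bounded dissimilarity give
$$\|r_k\|\le C(\|y_k-v_k\|+\eta\|d_k\|),\qquad \|\hat v_k-v_k\|\le C\eta(1+\|\nabla f(y_k)\|+\|y_k-v_k\|).$$

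In both cases, using (21), we obtain
$$\frac1K\sum_{k\le K}\mathbb E\big[\|r_k\|^2+\|\hat v_k-y_k\|^2\big]\le C\eta^2(1+\Gamma),$$
$$\frac1K\sum_{k\le K}\mathbb E\|\nu_k\|^2\le s\Sigma+C\big(\sqrt\Gamma+\Gamma+1/K\big).$$

By smoothness and (22),
$$\mathbb Ef(\hat v_{k+1})\le\mathbb Ef(\hat v_k)-\eta\,\mathbb E\langle\nabla f(\hat v_k),\nabla f(y_k)+r_k\rangle+\frac{L\eta^2}2\,\mathbb E\|\nabla f(y_k)+\nu_k+r_k\|^2.$$
Average over $k\le K$ and apply Cauchy–Schwarz. The average inner product is at least $\Gamma-C\eta(\sqrt\Gamma+\Gamma+\eta)$. The average squared norm is at most $s\Sigma+C(\sqrt\Gamma+\Gamma+\eta+1/K)$. Therefore
$$\Gamma\le\frac\Delta{\eta K}+\frac{\eta Ls\Sigma}2+C\eta\big(\sqrt\Gamma+\Gamma+\eta+1/K\big).$$

Choose $\eta=\sqrt{2\Delta/(Ls\Sigma K)}$. For large $K$, this inequality first gives $\Gamma=O(\eta)$ and then
$$\Gamma\le(1+o(1))\sqrt{2L\Delta s\Sigma/K},$$
uniformly over instances. The left side of (8) is at most $K\Gamma/(T+1)$, so both upper bounds follow.

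### D.2 Lower bounds

Take a sequence $\epsilon\to0$ and pairs $(T,\eta)$ that guarantee (8). The quadratic $\frac L2\|w\|^2$, started where $\|\nabla f(w_0)\|^2=2L\Delta$, shows that $T\to\infty$.

**The instance.** In the spirit of lower bounds for sequential SGD [7], we combine a long slope with a noisy quadratic. Fix $\alpha>0$ and define $a>0$ and $z_0$ by
$$a^2=\frac\Delta{(1+\alpha)\eta K+1/(2L)},\qquad z_0=(1+\alpha)a\eta K.$$
Let $F$ satisfy $F'(z)=\min\{0,-a+L(z-z_0)^+\}$. On $\mathbb R^2\times\mathbb R$, start from $w_0=0$ and take
$$f_i(x,z)=\frac L2\|x\|^2+\langle\zeta_i,x\rangle+F(z).$$
For the general bound, all $\zeta_i$ are zero. For independent routing, they are equally spaced on the circle of radius $M$, so they sum to zero. The noise of task $k$ is $\sigma\varepsilon_ke_1$, with independent uniform signs $\varepsilon_k$. Since $f(0)-\inf f=az_0+a^2/(2L)=\Delta$, all assumptions hold.

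**The slope.** Up to update $T$, the last coordinate is at most $a\eta\sum_{k\le K}\beta_k$. With probability tending to one, this is at most $z_0$. That coordinate therefore contributes at least $(1-o(1))a^2$ to (8). In particular, $\eta K\to\infty$ and $a^2\sim\Delta/((1+\alpha)\eta K)$.

**The quadratic.** Given the routing and computation times, the sign of a task is independent of everything else entering the update that applies it. Hence $\mathbb E\|\nabla f(w_t)\|^2\ge(L\eta\sigma/n)^2$ for $t\ge1$, which forces $\eta\to0$.

From now on, $y_k$ and $v_k$ denote only the $x$-components. Put $\omega_k=\zeta_{A_k}+\sigma\varepsilon_ke_1$ and consider the recursion without delays,
$$\bar v_1=0,\qquad \bar v_{k+1}=(1-\eta L\beta_k)\bar v_k-\eta\beta_k\omega_k.$$
For small $\eta$, each step is a convex combination of $\bar v_k$ and $-\omega_k/L$, so $\|\bar v_k\|\le(M+\sigma)/L$. Likewise,
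$$v_{k+1}-\bar v_{k+1}=(1-\eta L\beta_k)(v_k-\bar v_k)+\eta L\beta_k(v_k-y_k).$$
Together with (20), and with maxima taken over $k\le K$, this gives
$$\max\|y_k-\bar v_k\|\le2\max\|y_k-v_k\|\le C\eta\,(1+\max\|y_k-\bar v_k\|).$$
Thus $\|y_k-\bar v_k\|\le C\eta$ on every sample path once $\eta$ is small.

We next show that, whenever $\eta\to0$ and $\eta k\to\infty$,
$$\mathbb E\|\bar v_k\|^2\ge(1-o(1))\,\frac{\eta s\Sigma}{2L}.\tag{23}$$

Under independent routing, $\mathbb E[\beta_k\omega_k]=0$ and so $\mathbb E\bar v_k=0$. Therefore
$$\mathbb E\|\bar v_{k+1}\|^2\ge(1-2\eta L)\,\mathbb E\|\bar v_k\|^2+\eta^2s\Sigma,$$
which implies (23).

Under a general routing with $\zeta_i=0$,
$$\mathbb E\|\bar v_k\|^2=\eta^2\sigma^2\,\mathbb E\sum_{l<k}\beta_l^2\prod_{l<j<k}(1-\eta L\beta_j)^2.$$
Fix $b>0$ and an integer $R$. Keep only the last $R$ blocks of $\lfloor b/\eta\rfloor$ indices before $k$. On each block, (1) gives $\eta\sum\beta_j\to b$ and $\eta\sum\beta_j^2\to bs$ in probability. By Fatou's lemma,
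$$\liminf\ \eta^{-1}\,\mathbb E\|\bar v_k\|^2\ge\sigma^2s\sum_{r=1}^Rb\,e^{-2Lbr}.$$
Letting $R\to\infty$ and then $b\to0$ proves (23).

**Conclusion.** By Minkowski's inequality, (23) also holds for $y_k$. Since $\eta K\to\infty$, it applies to all but a vanishing fraction of the indices $k\le K$. Adding the contributions of the slope and the quadratic gives
$$\epsilon\ge(1-o(1))\Big(\frac\Delta{(1+\alpha)\eta K}+\frac{\eta Ls\Sigma}2\Big)\ge(1-o(1))\sqrt{\frac{2L\Delta s\Sigma}{(1+\alpha)K}}.$$
As $K\sim T$ and $\alpha>0$ is arbitrary, both lower bounds follow. ∎
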